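\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{The Price of Unpredictability in Step-Frequency Radar}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random step-frequency radar hops its carrier so that a jammer cannot anticipate it, but its peak sidelobe power exceeds that of algebraic codes by a logarithmic factor. We show that this factor is the price of unpredictability and find the asymptotic exchange rate. We use the narrowband model with $N$ pulses and $M$ carriers, where $M$ lies between two fixed powers of $N$, and consider codes that meet a mild range-resolution condition. Let $\Lambda/N$, with $\Lambda\ge1$, bound the sidelobe power in the cells of nonzero Doppler. We give one randomized polynomial-time algorithm that, for \emph{every} such code and with high probability, predicts the next carrier from the earlier ones on all but $(1+\epsilon)\Lambda N/\log M$ pulses. It needs no knowledge of how the code was generated. For $(\log\log N)^7\le\Lambda\le\log M$, the constant is optimal. This remains true if the jammer may block $M^{1-\epsilon}$ carriers per pulse and the radar is confined to a bounded number of subbands filling a fixed fraction of the band. In the same range of $\Lambda$, the number of admissible codes is $\exp((1+o(1))\Lambda N)$. The peak-to-mean sidelobe ratio therefore equals, asymptotically, the number of nats per pulse that the carrier sequence can convey.
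\end{abstract}

\section{Introduction}
A step-frequency radar synthesizes a wide band from narrowband pulses, and the order of its carriers has two tasks. It must separate range from Doppler, which calls for low sidelobes of the ambiguity function. It must also keep the next carrier hidden from an adversary who has intercepted the earlier ones.

The two classical designs each favor one task. Algebraic hopping patterns \cite{costas,golomb} can have almost perfectly flat sidelobes, but they are few and can be learned. Independent random carriers \cite{axelsson} cannot be learned, but their sidelobe peaks rise logarithmically above the mean. The random sparse step-frequency radar (RaSSteR) of Mishra, Mulleti and Eldar \cite{rasster} takes the second route. It draws fresh carriers from the interference-free subbands in every burst, and it motivates this choice by the risk that a fixed Costas code is tracked. Its coherence guarantee carries the logarithm.

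Could a large, secret or carefully optimized family of codes have both properties? We prove that it cannot, and determine how much of one property can be exchanged for the other.

\subsection{Prior Art on Sidelobes and Code Diversity}
The closest results are the coherence bounds for independent carriers in \cite{huang,rasster}. These give sidelobe power $O(\log(MN)/N)$ for one particular ensemble, and leave open what other ensembles can do. Jammers that eavesdrop on a hopping sequence are modeled in \cite{nyirenda}, for communication links. The fraction of permutations that are Costas arrays is known to decay exponentially \cite{warnke}; the Costas property concerns coincidences between shifted patterns, and differs from the peak constraint studied here.

Code diversity also matters when the carrier sequence conveys data. Frequency permutations are used in this way in \cite{senanayake,han}, and \cite{han} examines their peak sidelobes numerically. Rate limits have recently been studied for complex-valued signaling under a peak autocorrelation constraint \cite{zhao} and an integrated sidelobe constraint \cite{yilmaz}. We know of no earlier theorem that bounds the unpredictability of an arbitrary carrier code by its peak sidelobe. Table~\ref{tab} compares the designs.

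\begin{table}[t]
\centering
\caption{Peak-to-mean sidelobe ratio versus unpredictability, under C1--C4}
\label{tab}
\begin{tabular}{l|c|c}
\hline
Code & Ratio & Fraction of pulses that escape the jammer\\
\hline\hline
Welch code \cite{golomb} & $1+o(1)$ & $o(1)$\\
Independent carriers \cite{huang,rasster} & $O(\log(MN))$ & $1-o(1)$\\
Any code (Theorem~\ref{thm:main}) & at most $\Lambda$, $\Lambda\ge1$ & at most $(1+\epsilon)\Lambda/\log M$\\
Ensemble of Theorem~\ref{thm:ach} & at most $\Lambda$, $(\log\log N)^7\le\Lambda\le\log M$ & at least $(1-2\epsilon)\Lambda/\log M$\\
\hline
\end{tabular}
\end{table}

Our proofs use several known ideas. The predictor is an instance of defensive forecasting \cite{vovk,perdomo}, in the randomized form used for online calibration \cite{foster,noarov}. The test function is a Riesz product \cite{zygmund}. The rounding step adapts potential-function proofs of Spencer's theorem \cite{spencer,levy,bansal,pesenti}. The algebraic part of our codes uses the character sums of \cite{katz,perelmuter,fuwan}, which were applied to low-coherence matrices in \cite{xu}. The main new step is Lemma~\ref{lem:lin}: low sidelobes force the nonlinear terms of the Riesz product to spread over the time-frequency plane, even though the forecasts adapt to the code.

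\subsection{Our Contributions}
The results are asymptotic in $N$ and assume conditions C1--C4 of Section~\ref{sec:model}. The peak sidelobe power at nonzero Doppler is at most $\Lambda/N$, where $\Lambda\ge1$.

\noindent\textbf{1) Low sidelobes imply predictability.} One polynomial-time jammer, blocking a single carrier per pulse, misses at most $(1+\epsilon)\Lambda N/\log M$ pulses of every admissible code with high probability (Theorem~\ref{thm:main}). A secret key does not help the radar, and neither does reacting to past interference.

\noindent\textbf{2) The constant is optimal, also on a thinned spectrum.} Let $(\log\log N)^7\le\Lambda\le\log M$, and let the usable carriers form a bounded number of subbands filling a fixed fraction of the band. Some ensemble then attains the bound against jammers of unlimited computing power that block $M^{1-\epsilon}$ carriers per pulse (Theorem~\ref{thm:ach}). In particular, $\Lambda=\log M$ is the threshold at which almost all pulses can escape.

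\noindent\textbf{3) Rate of carrier index modulation.} For the same spectra and $\Lambda\ge(\log\log N)^7$, the admissible codes carry $(1+o(1))\min\{\Lambda,\log M\}$ nats per pulse (Corollary~\ref{cor}).

Section~\ref{sec:model} states the model, Section~\ref{sec:jam} builds the jammer, Section~\ref{sec:perf} proves the guarantees, and Section~\ref{sec:sum} concludes.

Logarithms are natural and $e(t)=\exp(\mathrm{j}2\pi t)$. Constants $c,C>0$ and all asymptotic symbols depend only on the fixed parameters $A$ and $\epsilon$. We write $X\lesssim Y$ if $X\le(\log N)^CY+N^C2^{-N}$. The symbol $\ind[\cdot]$ is an indicator, $*$ is convolution, $\|\cdot\|_r$ is the $\ell_r$ norm, and $r'=r/(r-1)$. Running time counts operations on real numbers, including $\exp$ and $\log$.

\section{Problem Formulation}
\label{sec:model}
Pulse $n\in\{1,\dots,N\}$ uses the carrier $f_c+d_n\Delta f$, with $d_n\in\{0,\dots,M-1\}$. We call $\mathbf d=(d_1,\dots,d_N)$ the \emph{code}.

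\subsection{Operating Conditions}
\noindent\textbf{C1} ``Narrowband echoes'': As in \cite{huang,rasster}, the matched-filter response at normalized range offset $u$ and Doppler offset $v$ is
\[
\chi_{\mathbf d}(u,v)=\frac1N\sum_{n=1}^Ne(ud_n+vn).
\]
\textbf{C2} ``Polynomial scaling'': $N^{1/A}\le M\le N^A$ for a fixed $A\ge2$. Thus $M$ may be smaller or larger than $N$.

\noindent\textbf{C3} ``Causal jammer'': Before pulse $n$, the jammer chooses what to block from $d_1,\dots,d_{n-1}$ and private random bits. It \emph{misses} the pulse if $d_n$ is not blocked. The radar may know the jammer's algorithm and its earlier choices, but not its current random bits.

\noindent\textbf{C4} ``Range resolution'': The code satisfies
\begin{equation}\label{eq:range}
\sum_{p=0}^{M-1}|\chi_{\mathbf d}(p/M,0)|^{3A}\le3A .
\end{equation}
Condition C4 says that few range cells are confused with the true one. It holds for every code that uses all carriers equally often. It also holds, with high probability, for independent uniform draws from any set of at least $M/A$ carriers.

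\subsection{Admissible Codes}
For $\Lambda\ge1$, let $\mathcal C(\Lambda)$ be the set of codes that satisfy C4 and
\begin{equation}\label{eq:psl}
|\chi_{\mathbf d}(p/M,q/N)|^2\le\Lambda/N\qquad(0\le p<M,\ 1\le q<N).
\end{equation}
By Parseval's identity and C4, the mean of the left side over these cells is $(1+o(1))/N$. Hence $\Lambda$ bounds the peak-to-mean ratio. The zero-Doppler cut is exempt from \eqref{eq:psl} because spectral gaps necessarily raise it. The square root of the largest value in \eqref{eq:psl} is the quantity estimated in the coherence theorem of \cite{rasster}, for grid sizes $M$ and $N$.

For example, let $M$ be prime, $N=M-1$, and $d_n=g^n\bmod M$ for a primitive root $g$. The sidelobes of this Welch code are Gauss sums, and it lies in $\mathcal C(M/N)$.

\section{Carrier Prediction}
\label{sec:jam}
Before pulse $n$, the jammer forms a probability vector $\pi_n$ on the carriers. It blocks the first carrier $\hat d_n$ that maximizes $\pi_n$. The forecasts are chosen so that the code passes a list of tests that it would pass if each $d_n$ were drawn from $\pi_n$. We later show that a code which passes them, and leaves the forecasts uncertain too often, has a large sidelobe.

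\subsection{Forecasts That Pass Prescribed Tests}
A sequence $X_n$ is \emph{adapted} if $X_n$ is a function of $(\pi_1,d_1,\dots,\pi_n,d_n)$, defined for every such history. We write $\E_nX_n$ for its average when $d_n$ is replaced by a draw from $\pi_n$. This is a formal average and assumes nothing about the radar. The sequence is \emph{centered} if $\E_nX_n=0$ for every history. A \emph{capital} is a positive adapted sequence with $\mathcal K_0=1$, $\E_n\mathcal K_n\le\mathcal K_{n-1}$ and $\mathcal K_n\le2\mathcal K_{n-1}$. Convex combinations of capitals are capitals.

\begin{lemma}\label{lem:fore}
Fix $\beta>0$. Suppose we are given a bounded number of capitals and $N^{O(1)}$ centered complex sequences of size $N^{O(1)}$, all computable in polynomial time. There is a randomized polynomial-time forecaster for which the following holds with probability $1-O(N^{-\beta})$, against any radar obeying C3. Each given capital stays below $N^\beta$, and each given sequence $\zeta$ satisfies, on every interval $\mathcal B$ of pulses,
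\begin{equation}\label{eq:sq}
\Big|\sum_{n\in\mathcal B}\zeta_n\Big|^2\lesssim\sum_{n\in\mathcal B}\big(|\zeta_n|^2+\E_n|\zeta_n|^2\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
First take a single capital. Given the past, let $G(\pi,a)\in(0,2]$ be the ratio $\mathcal K_n/\mathcal K_{n-1}$ when $\pi_n=\pi$ and $d_n=a$. Put $\eta=1/(4N)$ and $I=\lceil8N^2\log M\rceil$, and compute
\[
\pi^{(i)}(a)\propto\exp\Big(\eta\sum_{i'<i}G(\pi^{(i')},a)\Big),\qquad i=1,\dots,I.
\]
Since $\sum_a\pi(a)G(\pi,a)\le1$, each step multiplies the normalizing sum by at most $1+\eta+2\eta^2$. Thus, for every $a$,
\[
\frac1I\sum_{i=1}^IG(\pi^{(i)},a)\le1+2\eta+\frac{\log M}{\eta I}\le1+\frac1N .
\]
Choose $\pi_n$ uniformly among these $I$ vectors. Then $(1+1/N)^{-n}\mathcal K_n$ is a supermartingale under the true randomness, and Ville's inequality gives $\mathbb P(\max_n\mathcal K_n>x)\le3/x$.

Now let $\zeta$ be the real or imaginary part of a given sequence, and let $\lambda=\pm2^i$ with $|i|\le N$. We have $\exp(t-t^2)\le\min\{2,1+t+t^2\}$ for real $t$. Therefore
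\[
\prod_{k\in\mathcal B,\ k\le n}\exp\big(\lambda\zeta_k-\lambda^2\zeta_k^2-\lambda^2\E_k\zeta_k^2\big)
\]
is a capital. Combine all these capitals, with weights $N^{-O(1)}$, and the given capitals, with constant weights. Apply the first part with $x=cN^\beta$. On the resulting event, $|\sum_{\mathcal B}\zeta_k|\le|\lambda|\Sigma+C|\lambda|^{-1}\log N$, where $\Sigma$ is the right side of \eqref{eq:sq}. Take $|\lambda|$ within a factor of two of $(\Sigma+2^{-N})^{-1/2}$.
\end{IEEEproof}

\subsection{A Stopped Riesz Product}
Let $\mathcal G=\mathbb Z_M\times\mathbb Z_N$. A function of $(p,q)\in\mathcal G$ has an expansion
\[
X(p,q)=\sum_{(a,n)\in\mathcal G}\check X(a,n)\,e(pa/M+qn/N).
\]
We call $\check X$ its \emph{coefficients}, and write $\hat\nu$ for the function with coefficients $\nu$. Let $\langle X\rangle$ be the mean of $X$, and let $[X]_r=\|\check X\|_r$. Then
\[
[X]_2^2=\langle|X|^2\rangle,\quad |X|\le[X]_1,\quad [XY]_r\le[X]_1[Y]_r,\quad |\langle XY\rangle|\le[X]_r[Y]_{r'} .
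\]

Fix $0<\epsilon\le1$ and set
\begin{gather*}
\delta=\epsilon/100,\qquad r=1/\delta,\qquad \beta=\delta^2/A^2,\qquad \gamma=N^{-\beta},\\
V=\frac{(1+\epsilon/2)\Lambda N}{\log M},\qquad \theta^2=\frac{2(1-8\delta)\log M}{V},\qquad T=M^{1-4\delta}.
\end{gather*}
We assume $V\le N$, since otherwise Theorem~\ref{thm:main} is trivial. Then $\Lambda\le\log M$, $V\ge N/\log M$ and $\theta^2N\lesssim1$. Note also that $N^{A\beta}\le M^{\delta^2}$. Let $m$ be an even integer constant with $m\ge r(A+1)/\beta$. By polynomial approximation of the indicator of $[0,1-\delta]$, we can fix a real polynomial $f$, nonnegative on $[0,4]$, with
\begin{equation}\label{eq:f}
\int_0^4f^2<1,\qquad\int_0^{1-\delta}f\ge1-2\delta .
\end{equation}

The uncertainty of a forecast is $\sigma_n=1-\sum_a\pi_n(a)^2$. Let $\iota_n=\ind[\sigma_1+\dots+\sigma_n\le V]$. For each phase $\omega\in\{1,\mathrm j\}$, define the following functions of $(p,q)$:
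\begin{gather*}
z_n=e(pd_n/M+qn/N),\qquad\Delta_n=z_n-\E_nz_n,\qquad Y_n=\sqrt2\,\iota_n\re(\omega\Delta_n),\\
Q_n=\frac1V\sum_{k\le n}\E_kY_k^2,\qquad P_n=\frac1V\sum_{k\le n}\iota_k\E_k|\Delta_k|^2,\\
U_n=\theta f(Q_n)Y_n,\qquad U_n'=\theta f(P_n)Y_n .
\end{gather*}
Neither $Q_n$ nor $P_n$ depends on $d_n$. Moreover, $P_n$ depends neither on $q$ nor on $\omega$.

A variance is half the mean squared difference of two independent draws, and two draws from $\pi_n$ differ with probability $\sigma_n$. It follows that
\begin{equation}\label{eq:var}
[\E_nY_n^2]_1\le4\iota_n\sigma_n,\qquad[\E_n|\Delta_n|^2]_1\le2\sigma_n,\qquad\langle\E_n|\Delta_n|^2\rangle=\sigma_n .
\end{equation}
In particular, $[Q_n]_1\le4$, $[P_n]_1\le2$ and $|U_n|=O(\theta)=o(1)$. A Riemann sum of mesh $O(1/V)$ and \eqref{eq:f} give, for large $N$,
\begin{equation}\label{eq:qv}
\sum_n\E_nU_n^2=\theta^2V\sum_nf(Q_n)^2(Q_n-Q_{n-1})\le\theta^2V .
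\end{equation}

Put $R_0=1$. At each $(p,q)$, set $R_n=R_{n-1}(1+U_n)$ if $R_{n-1}\le T$, and $R_n=R_{n-1}$ otherwise. Then $0<R_n\le2T$. Split $R_n$ into
\[
W_n=R_n\ind[R_n\le T],\qquad H_n=R_n\ind[R_n>T],
\]
and note that $H_n$ is nondecreasing in $n$. For an adapted sequence of functions $X$, define $(\J X)_n=\sum_{k\le n}X_{k-1}U_k$. We have $W=1-H+\J W$, and iteration gives
\begin{equation}\label{eq:exp}
W=\sum_{k=0}^{m-1}\J^k(1-H)+\J^mW .
\end{equation}

\subsection{The Jammer}
For both values of $\omega$, we supply Lemma~\ref{lem:fore} with the capitals
\[
\langle R_n\rangle\qquad\text{and}\qquad\Big\langle R_n^{1+\delta}\exp\Big(-\frac{\delta(1+2\delta)}2\sum_{k\le n}\E_kU_k^2\Big)\Big\rangle .
\]
The second is a capital because $(1+t)^{1+\delta}\le1+(1+\delta)t+\delta(1+2\delta)t^2/2$ for small $|t|$. We also supply the following centered sequences:
\begin{enumerate}
\item every value and every coefficient of $X_{n-1}U_n$, for $X\in\{\J^k1,\J^kW,\J^kH:0\le k<m\}$;
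\item every value of $\Delta_n$, of $U_n-U_n'$, and of $\iota_nf(P_n)(\Delta_n\bar z_n-\E_n|\Delta_n|^2)$;
\item $\ind[d_n\ne\hat d_n]-(1-\max_a\pi_n(a))$.
\end{enumerate}
There are $O(MN)$ sequences, each bounded by $N^{O(1)}$ and computable in polynomial time. This defines the jammer. We call the event of Lemma~\ref{lem:fore} the \emph{good event}. On it, \eqref{eq:qv} gives
\begin{equation}\label{eq:WH}
\begin{split}
[W_n]_2^2&\le T\langle R_n\rangle\le M^{1-4\delta+\delta^2},\\
\langle H_N\rangle&\le T^{-\delta}\langle R_N^{1+\delta}\rangle\le T^{-\delta}N^\beta M^{\delta(1+2\delta)(1-8\delta)}\le M^{-\delta^2}.
\end{split}
\end{equation}

\section{Performance Analyses}
\label{sec:perf}
\subsection{Low Sidelobes Imply Predictability}
We start with a standard type of mixing estimate.

\begin{lemma}\label{lem:mix}
Let $\nu\ge0$ on $\mathcal G$ have mass at most one. Suppose $|\hat\nu|\le t$ outside a set of at most $B$ points, where $t>0$ and $B\ge1$. For $h\ge0$ and $s\ge2$,
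\[
\|h*\nu\|_s\le(2t^2)^{1/s}\|h\|_s+Bt^{-2}|\mathcal G|^{1/s-1}\|h\|_1 .
\]
\end{lemma}
\begin{IEEEproof}
Let $\mathcal D=\{h>Bt^{-2}\|h\|_1/|\mathcal G|\}$, so that $|\mathcal D|\le t^2|\mathcal G|/B$. The part of $h$ outside $\mathcal D$ contributes at most the second term. If $g$ is supported on $\mathcal D$, Parseval's identity gives
\[
\|g*\nu\|_2^2\le t^2\|g\|_2^2+B|\mathcal G|^{-1}\|g\|_1^2\le2t^2\|g\|_2^2 .
\]
Also $\|g*\nu\|_\infty\le\|g\|_\infty$. Riesz--Thorin interpolation gives the first term.
\end{IEEEproof}

The next lemma shows that the nonnegative function $W_N$ is close, in a weak sense, to its linear part.

\begin{lemma}\label{lem:lin}
On the good event, if $\mathbf d\in\mathcal C(\Lambda)$, then for both values of $\omega$,
\[
W_N=1+\sum_nU_n+E+E',\qquad\langle|E|\rangle\lesssim N^{-c},\qquad[E']_r\lesssim N^{1/r-1/2-c}.
\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: Square functions.} Let $\nu_n$ be the average of four probability measures on $\mathcal G$: the point mass at $(d_n,n)$, the law $\pi_n$ placed at time $n$, and their reflections through the origin. Then $|\check Y_n|\le2\sqrt2\,\nu_n$, $\E_n\nu_n\le2\nu_n$, and $\sum_n\nu_n\le1$ pointwise.

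By \eqref{eq:var}, the coefficients of all the $Q_n$ are dominated in modulus by one function of mass at most $4$. Since $f$ is a polynomial, those of all the $f(Q_n)$ are dominated by one function $\kappa\ge0$ of bounded mass. Hence
\begin{equation}\label{eq:dom}
|\check U_n|\le C\theta\,\kappa*\nu_n .
\end{equation}
Let $X$ be any sequence in item 1) of the list. From \eqref{eq:sq}, \eqref{eq:dom} and the Cauchy--Schwarz inequality, we get the pointwise bounds
\begin{align}
|(\J X)_n|^2&\lesssim\frac1N\sum_{k=1}^N|X_{k-1}|^2,\label{eq:A}\\
\big|\big((\J X)_n-(\J X)_{n'}\big)^{\vee}\big|^2&\lesssim\frac1N\,\kappa*\sum_{n'<k\le n}\nu_k*|\check X_{k-1}|^2 .\label{eq:B}
\end{align}
Put $b=\lceil\gamma N\rceil$, $[X]_s^*=\max_n[X_n]_s$, and $\osc X=\max_{|n-n'|\le b}[X_n-X_{n'}]_r$. Averaging \eqref{eq:A}, and taking $\ell_{r/2}$ norms in \eqref{eq:B}, yields
\begin{equation}\label{eq:C}
[\J X]_2^*\lesssim[X]_2^*,\qquad[\J X]_r^*\lesssim[X]_r^*,\qquad\osc\J X\lesssim\gamma^{1/2}[X]_r^* .
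\end{equation}

\emph{Step 2: Low sidelobes give mixing.} Partition the pulses into at most $2N/b$ intervals $\mathcal B$ of length at most $b$. Let $\nu_{\mathcal B}=b^{-1}\sum_{n\in\mathcal B}\nu_n$ and $D_{\mathcal B}(q)=\sum_{n\in\mathcal B}e(qn/N)$. Fourier inversion gives
\[
\sum_{n\in\mathcal B}z_n(p,q)=\sum_{q'\in\mathbb Z_N}\chi_{\mathbf d}(p/M,q'/N)\,D_{\mathcal B}(q-q').
\]
We have $\sum_q|D_{\mathcal B}(q)|=O(N\log N)$. So by \eqref{eq:psl}, the terms with $q'\ne0$ total $\lesssim\sqrt N$. Next, $\hat\nu_n=\re(z_n-\Delta_n/2)$, and $|\sum_{\mathcal B}\Delta_n|\lesssim\sqrt N$ by \eqref{eq:sq}. Since $\beta<1/4$, for large $N$ we obtain
\[
|\hat\nu_{\mathcal B}(p,q)|\le|\chi_{\mathbf d}(p/M,0)|\,|D_{\mathcal B}(q)|/b+\gamma .
\]
By \eqref{eq:range}, $|\chi_{\mathbf d}(p/M,0)|>\gamma$ for at most $3A\gamma^{-3A}$ values of $p$. By Parseval's identity, $|D_{\mathcal B}(q)|>\gamma b$ for at most $\gamma^{-3}$ values of $q$. Thus Lemma~\ref{lem:mix} applies to $\nu_{\mathcal B}$ with $t=2\gamma$ and $B=3A\gamma^{-3A-3}$. Here $Bt^{-2}\le A\gamma^{-8A}\le AM^{8\delta^2}$.

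Take $n'=0$ in \eqref{eq:B}. For $k\in\mathcal B$, put $n_{\mathcal B}=\min\mathcal B-1$ and use
\[
|\check X_{k-1}|^2\le2|\check X_{n_{\mathcal B}}|^2+2|\check X_{k-1}-\check X_{n_{\mathcal B}}|^2 .
\]
Take $\ell_{r/2}$ norms. We bound the first terms by Lemma~\ref{lem:mix}, one interval at a time, and the second terms by Young's inequality. With $\rho=N^{1/r-1/2}$, the result is
\begin{equation}\label{eq:D}
[\J X]_r^*\lesssim\gamma^{2/r}[X]_r^*+\osc X+\rho\,M^{4\delta^2+\delta-1/2}\,[X]_2^* .
\end{equation}

\emph{Step 3: The terms of \eqref{eq:exp}.} Let $E=-\sum_{k<m}(\J^kH)_N$. By \eqref{eq:A} and the monotonicity of $H$, we have $|E|\lesssim H_N$. Hence $\langle|E|\rangle\lesssim M^{-\delta^2}$ by \eqref{eq:WH}.

It remains to bound $E'=\sum_{2\le k<m}(\J^k1)_N+(\J^mW)_N$. From \eqref{eq:dom} and $\sum_n\nu_n\le1$, we get $[\sum_{n'<k\le n}U_k]_r\le C\theta(n-n')^{1/r}$. Together with \eqref{eq:C}, this gives
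\begin{equation}\label{eq:lin1}
[\J1]_r^*\lesssim\rho,\qquad\osc\J1\lesssim\gamma^{1/r}\rho,\qquad[\J1]_2^*\lesssim1 .
\end{equation}
Now \eqref{eq:D} gives $[\J^21]_r^*\lesssim\rho N^{-c}$. By \eqref{eq:C}, the same bound holds for $\J^k1$ when $2\le k<m$.

Finally, \eqref{eq:WH} and \eqref{eq:C} give $[\J^kW]_2^*\lesssim M^{1/2-2\delta+\delta^2/2}$ for $k\le m$. Apply \eqref{eq:D} to $X=\J^{k+1}W$, and bound its first two terms by \eqref{eq:C}. We obtain
\[
[\J^{k+2}W]_r^*\lesssim\gamma^{2/r}[\J^kW]_r^*+\rho M^{-\delta/2}.
\]
We iterate this $m/2$ times, starting from $[W]_r^*\le[W]_2^*\le M^{1/2}$. Since $\gamma^{m/r}M^{1/2}\le N^{-1}$, we conclude that $[\J^mW]_r^*\lesssim\rho N^{-c}$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Fix $A\ge2$ and $0<\epsilon\le1$. Assume C1--C3, let $N$ be sufficiently large, and let $\Lambda\ge1$. There is a randomized polynomial-time jammer, depending only on $(N,M,\Lambda,A,\epsilon)$ and blocking one carrier per pulse, such that against every radar
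\[
\mathbb P\Big(\mathbf d\in\mathcal C(\Lambda)\ \text{and the jammer misses more than}\ (1+\epsilon)\frac{\Lambda N}{\log M}\ \text{pulses}\Big)\le N^{-c}.
\]
In particular, the bound on the misses holds with probability at least $1-N^{-c}$ for each fixed $\mathbf d\in\mathcal C(\Lambda)$.
\end{theorem}
\begin{IEEEproof}
Use the jammer of Section~\ref{sec:jam}. Assume that the good event holds and $\mathbf d\in\mathcal C(\Lambda)$. Since $1-\max_a\pi_n(a)\le\sigma_n$, item 3) bounds the number of misses by $\sum_n\sigma_n+\sqrt N(\log N)^C$. It therefore suffices to prove $\sum_n\sigma_n\le V$.

Suppose this fails. Then $\sum_n\iota_n\sigma_n>V-1$, so $\langle P_N\rangle\ge1-1/V$ by \eqref{eq:var}. Fix an integer $k$ with $(1-\delta)^k\le\delta/2$, and let $w=P_N^k$. This weight is nonnegative and depends only on $p$. It satisfies $[w]_1\le2^k$ and, by Jensen's inequality, $\langle w\rangle\ge1/2$. Wherever $P_N<1-\delta$ we have $w\le\delta/2$. Hence \eqref{eq:f} gives
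\begin{equation}\label{eq:w}
\Big\langle w\int_0^{P_N}f\Big\rangle\ge(1-2\delta)\big(\langle w\rangle-\delta/2\big)\ge(1-3\delta)\langle w\rangle .
\end{equation}

Let $S=\sum_nz_n$, $S_0=S\,\ind[q=0]$ and $F=\sqrt2\re(\omega(S-S_0))$. By \eqref{eq:psl}, $|F|\le\sqrt{2\Lambda N}$ everywhere. The coefficients of $S_0$ are an average of time shifts of those of $S$, so $[F]_{r'}\le CN^{1/r'}$. By \eqref{eq:range} and H\"older's inequality, $[S_0]_2^2\le N(3A/M)^{2/(3A)}$.

We estimate $\langle wFW_N\rangle$ in two ways. Lemma~\ref{lem:lin} and \eqref{eq:lin1} give $\langle wW_N\rangle=\langle w\rangle+o(1)$. Since $wW_N\ge0$,
\begin{equation}\label{eq:up}
\langle wFW_N\rangle\le\sqrt{2\Lambda N}\,\big(\langle w\rangle+o(1)\big).
\end{equation}
On the other hand, averaging over $q$ shows that $\langle wF\rangle=O(1)$. Lemma~\ref{lem:lin} also gives
\[
|\langle wFE\rangle|+|\langle wFE'\rangle|\le C\sqrt{\Lambda N}\,\langle|E|\rangle+[w]_1[F]_{r'}[E']_r=o(\sqrt N).
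\]
So only the linear term matters.

To evaluate it, note that $V(Q_n-P_n)=\re\sum_{l\le n}\iota_l\,\omega^2\E_l\Delta_l^2$. The $l$-th summand is $e(2ql/N)$ times a function of $p$ of modulus at most one. Each residue $2l\bmod N$ occurs at most twice, so $[Q_n-P_n]_2^2\le2N/V^2$. Item 2) and the Lipschitz continuity of $f$ now give $[\sum_n(U_n-U_n')]_2^2\lesssim1/N$. By \eqref{eq:lin1}, $[\sum_nU_n']_2\lesssim1$. We may therefore replace $U_n$ by $U_n'$, and then $S-S_0$ by $S$, at a cost of $o(\sqrt N)$. With $Z=\sum_n\iota_nf(P_n)\Delta_n$, this yields
\[
\langle wFW_N\rangle=\theta\re\langle wZ\bar S\rangle+\theta\re\big(\omega^2\langle wZS\rangle\big)+o(\sqrt N).
\]
None of $w$, $Z$, $S$ depends on $\omega$. Choose $\omega\in\{1,\mathrm j\}$ so that the second term is nonnegative. In the first term, averaging over $q$ removes the products of different pulses. Item 2) and a Riemann sum then give
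\[
\langle wZ\bar S\rangle=\Big\langle w\sum_n\iota_nf(P_n)\Delta_n\bar z_n\Big\rangle=V\Big\langle w\int_0^{P_N}f\Big\rangle+O\big(\sqrt N(\log N)^C\big).
\]
Combining this with \eqref{eq:w} and \eqref{eq:up}, we find $(1-3\delta)\theta V\le(1+o(1))\sqrt{2\Lambda N}$. However, $(\theta V)^2=2(1-8\delta)(1+50\delta)\Lambda N$, and
\[
(1-3\delta)^2(1-8\delta)(1+50\delta)\ge(1-14\delta)(1+50\delta)>1 .
\]
This is a contradiction for large $N$.
\end{IEEEproof}

Theorem~\ref{thm:main} implies that a code whose peak-to-mean ratio is $o(\log M)$ is jammed on almost every pulse. The conclusion holds within a single burst, so drawing a new code for each burst does not change it.

\subsection{Codes That Attain the Bound}
We now combine unpredictable pulses with algebraic ones. Independent draws would make the unpredictable pulses cost $\log(MN)$ where Theorem~\ref{thm:main} has $\log M$. The following rounding lemma removes this excess without losing a constant factor. Auxiliary symbols in this subsection are local to it.

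\begin{lemma}\label{lem:round}
For probability vectors $\mathbf y=(y_1,\dots,y_N)$ on a finite set, let $\Phi_i(\mathbf y)=c_i\prod_n\sum_ay_n(a)\psi_{i,n}(a)$. Here $i$ ranges over a finite set, and all $c_i$ and $\psi_{i,n}(a)$ are positive. Let $0<\varrho<1$. Suppose that $\Phi_i(\mathbf y)\le1$ for all $i$ and $\sum_i\Phi_i(\mathbf y)^\varrho\le s$. Then there is $\mathbf y'$ such that each $y_n'$ is supported within the support of $y_n$, $\Phi_i(\mathbf y')^\varrho\le2$ for all $i$, and at most $(s+1)/(1-\varrho)$ of the $y_n'$ are not point masses.
\end{lemma}
\begin{IEEEproof}
Let $\Psi_i=\Phi_i^\varrho$ and $\Gamma(x)=x+(s+1)\max\{x-1,0\}^3$. Subject to the support condition, let $\mathbf y'$ minimize
\[
\sum_i\Gamma(\Psi_i(\mathbf y'))+\frac1N\sum_n\big(1-\|y_n'\|_2^2\big).
\]
The value at $\mathbf y$ is at most $s+1$. Hence all $\Psi_i(\mathbf y')\le2$, and at most $s+1$ of them exceed one.

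Suppose that $k>(s+1)/(1-\varrho)$ of the $y_n'$ are not point masses. In each of them choose two support points, and move mass $tx_n$ from one to the other, where $\mathbf x\in\mathbb R^k$. This multiplies $\Phi_i$ by $\prod_n(1+tx_na_{i,n})$ for some real vector $\mathbf a_i$. At $t=0$,
\[
\Psi_i'=\varrho\Psi_i\,\mathbf a_i^T\mathbf x,\qquad\Psi_i''=\varrho\Psi_i\Big(\varrho(\mathbf a_i^T\mathbf x)^2-\sum_na_{i,n}^2x_n^2\Big).
\]
Impose $\mathbf a_i^T\mathbf x=0$ whenever $\Psi_i>1$. Since $\Gamma''=0$ on $[0,1]$, the second derivative of $\sum_i\Gamma(\Psi_i)$ is then
\[
\varrho\Big(\varrho\,\mathbf x^T\mathbf B\mathbf x-\sum_nB_{nn}x_n^2\Big),\qquad\mathbf B=\sum_i\Gamma'(\Psi_i)\Psi_i\,\mathbf a_i\mathbf a_i^T\succeq0 .
\]
Rescale the nonzero diagonal entries of $\mathbf B$ to one; the remaining rows vanish. The rescaled matrix has trace at most $k$, so at most $\varrho k$ eigenvalues exceed $1/\varrho$. The displayed form is therefore nonpositive on a subspace of dimension at least $(1-\varrho)k>s+1$. This subspace contains a nonzero $\mathbf x$ satisfying the imposed equations. The second part of the objective is strictly concave along $\mathbf x$, which contradicts minimality.
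\end{IEEEproof}

We also use the following bound \cite{perelmuter}; see also \cite{katz,fuwan}. Let $\ell$ be prime, let $s\ge2$, and let $\alpha$ generate the multiplicative group of $\mathbb F_{\ell^s}$. For every nontrivial multiplicative character $\psi$ of this field and every integer $j$,
\begin{equation}\label{eq:weil}
\Big|\sum_{n=1}^\ell\psi(n+\alpha)\,e(jn/\ell)\Big|\le s\sqrt\ell .
\end{equation}

\begin{theorem}\label{thm:ach}
Fix $A\ge2$ and $0<\epsilon<1/2$. Assume C1--C3 and let $N$ be sufficiently large. Let $\mathcal I$ be a union of at most $A$ intervals of carriers with $|\mathcal I|\ge M/A$. Let $(\log\log N)^7\le\Lambda\le\log M$ and $N_0=\lceil(1-\epsilon)\Lambda N/\log M\rceil$. There is a random code in $\mathcal C(\Lambda)\cap\mathcal I^N$ with the following properties.
\begin{enumerate}
\item[(a)] No value of $(d_1,\dots,d_{N_0})$ has probability above $((\log N)^5/M)^{N_0}$.
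\item[(b)] Every jammer that blocks at most $M^{1-\epsilon}$ carriers per pulse misses at least $(1-2\epsilon)\Lambda N/\log M$ pulses, with probability $1-o(1)$.
\item[(c)] There is a probability vector $g\le2/|\mathcal I|$ on $\mathcal I$ such that, with $\hat g(u)=\sum_ag(a)e(ua)$, every realization satisfies
\[
\sup_{u,v\in\mathbb R}\Big|\chi_{\mathbf d}(u,v)-\hat g(u)\,\frac1N\sum_{n=1}^Ne(vn)\Big|\le\sqrt{\Lambda/N}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: The algebraic pulses.} Put $L=|\mathcal I|$, $\eta=(\log N)^{-2}$ and $\tau(t)=\max\{0,\min\{1,t/\eta,(1-t)/\eta\}\}$. The Fourier transform of this trapezoid is $O(\min\{1,|x|^{-1},\eta^{-1}x^{-2}\})$. Rescale $\tau$ to any subinterval of $[0,1]$, multiply it by any $e(ut)$, and extend it with period one. The Fourier coefficients of the result then have absolute sum $O(\log\log N)$. We call this sum the Wiener norm; it is submultiplicative.

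For $t\in[0,1)$, let $\phi(t)$ be the element of $\mathcal I$ of rank $\lfloor Lt\rfloor$, counting from zero. On the interval mapped into the $i$-th subband, $\phi(t)=c_i+Lt-\{Lt\}$, where $c_i$ is a constant and braces denote the fractional part. Let $\tau_i$ be $\tau$ rescaled to that interval, and set
\[
h(t)=\tau(\{Lt\})\sum_i\tau_i(t),\qquad\bar h=\int_0^1h\ge1-4\eta,\qquad g(a)=\frac1{\bar h}\int_{\{\phi=a\}}h\le\frac2L .
\]
Let $G$ be either $h-\bar h$ or $h\cdot(e(u\phi)-\hat g(u))$, with $u$ real. Then $G$ has mean zero. It is Lipschitz on the circle with constant $O(L/\eta)$, because $h$ vanishes at the jumps of $\phi$. Its Wiener norm is $O((\log\log N)^2)$, because
\[
h(t)e(u\phi(t))=\sum_ie(uc_i)\,\big[\tau_i(t)e(uLt)\big]\,\big[\tau(\{Lt\})e(-u\{Lt\})\big].
\]

Choose a prime $\ell\in[N,2N]$, let $s=\lceil2A\rceil+3$, and take $\alpha$ as in \eqref{eq:weil}. Define $t_n\in[0,1)$ by $n+\alpha=\alpha^{(\ell^s-1)t_n}$, with an integer exponent. Let $b_n=\tau((n-N_0)/(N-N_0))$, which vanishes outside $N_0<n<N$. We claim that, uniformly in $u$ and $v$,
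\begin{equation}\label{eq:alg}
\Big|\sum_{n=1}^Nb_nG(t_n)e(vn)\Big|=O\big(\sqrt N(\log\log N)^3\big).
\end{equation}
To see this, expand $G$ in its Fourier series. By the Lipschitz bound and the Cauchy--Schwarz inequality, the frequencies with $|k|\ge\ell^s-1$ contribute $O(NL\eta^{-1}\ell^{-s/2})=o(1)$. For $0<|k|<\ell^s-1$, the factor $e(kt_n)$ is a nontrivial multiplicative character evaluated at $n+\alpha$. Expand $b_ne(vn)$ in a Fourier series in $n/\ell$, which has Wiener norm $O(\log\log N)$, and apply \eqref{eq:weil}. This proves \eqref{eq:alg}.

Let $g_n$ be the law that selects $\phi(t_n)$ with probability $\rho_n=b_nh(t_n)$, and otherwise draws from $g$. Thus $g_n=g$ for $n\le N_0$. The two cases of \eqref{eq:alg} give
\begin{gather}
\sum_{n>N_0}(1-\rho_n)=O(\eta N)=o(N_0),\label{eq:free}\\
\Big|\sum_n\big(\hat g_n(u)-\hat g(u)\big)e(vn)\Big|=O\big(\sqrt N(\log\log N)^3\big)=o(\sqrt{\Lambda N}).\label{eq:mean}
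\end{gather}

\emph{Step 2: The constraints.} Let $K=\lceil\log N\rceil$. Let $i=(u,v,\omega)$ range over $u\in\frac1{KM}\mathbb Z/\mathbb Z$, $v\in\frac1{KN}\mathbb Z/\mathbb Z$ and the $K$-th roots of unity $\omega$. Define
\[
x_{i,n}(a)=\re\big(\omega\,(e(ua)-\hat g_n(u))\,e(vn)\big).
\]
These functions are bounded by $2$ and have mean zero under $g_n$. By \eqref{eq:free}, the sum over $n$ of their variances is at most
\[
\frac{N_0}2+\frac12|\hat g(2u)|\,\Big|\sum_{n\le N_0}e(2vn)\Big|+o(N_0).
\]
Call $i$ \emph{exceptional} if both $|\hat g(2u)|>1/K$ and $|\sum_{n\le N_0}e(2vn)|>N_0/K$. By Parseval's identity, there are $O(K^3)$ such $u$ and $O(K^4)$ such $v$. The total variance is at most $(1+o(1))N_0$ for exceptional $i$, and at most $(1+o(1))N_0/2$ for the others.

Put $\lambda^2=(1-\epsilon/2)\Lambda N$, so that $\lambda^2/N_0\ge(1+\epsilon/2)\log M$ for large $N$. Let $\theta_i=\lambda/N_0$ for exceptional $i$, and $\theta_i=2\lambda/N_0$ otherwise. In both cases $\theta_i=O(K/\sqrt N)$. Define
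\[
\Phi_i(\mathbf y)=\exp(-\theta_i\lambda)\prod_n\sum_ay_n(a)\exp(\theta_ix_{i,n}(a)).
\]

For each pulse, draw a list of $K^4$ independent samples from $g_n$, and let $y_n$ be its empirical law. We have
\[
\log\Phi_i(\mathbf y)\le-\theta_i\lambda+\sum_n\sum_ay_n(a)\big(\exp(\theta_ix_{i,n}(a))-1\big).
\]
The mean of the right side is at most $-(1-o(1))\lambda^2/(2N_0)$ for exceptional $i$, and at most $-(1-o(1))\lambda^2/N_0$ otherwise. By Hoeffding's inequality, it exceeds its mean by more than one with probability at most $\exp(-cK^2)$. So with probability at least $1/2$, the lists are \emph{good}: every $\Phi_i(\mathbf y)\le1$, and $\Phi_i(\mathbf y)\le M^{-1-\epsilon/3}$ unless $i$ is exceptional.

\emph{Step 3: Rounding.} Take $\varrho=1/(1+\epsilon/6)$. There are $K^3MN$ indices, so good lists satisfy $\sum_i\Phi_i(\mathbf y)^\varrho\le N^{1-c}$. Let $\mathbf y'$ be given by Lemma~\ref{lem:round}. Since $\theta_i\lambda\ge\log M$, Jensen's inequality yields
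\[
\sum_n\sum_ay_n'(a)x_{i,n}(a)\le\lambda+\theta_i^{-1}\log\Phi_i(\mathbf y')\le(1+o(1))\lambda .
\]
Draw the $O(N^{1-c})$ undecided pulses independently from $\mathbf y'$. By Hoeffding's inequality, some outcome changes all these sums by only $o(\sqrt N)$. Thus good lists contain a code with $\sum_nx_{i,n}(d_n)\le(1+o(1))\lambda$ for every $i$.

The function $\sum_n(e(ud_n)-\hat g_n(u))e(vn)$ is a trigonometric polynomial of degree at most $M$ in $u$ and at most $N$ in $v$. By Bernstein's inequality, its largest modulus is at most $1+O(1/K)$ times $\max_i\sum_nx_{i,n}(d_n)$. Adding \eqref{eq:mean} proves (c).

At $v=q/N$ with $q\ne0$, (c) gives \eqref{eq:psl}. At $v=0$, use
\[
\sum_p|\hat g(p/M)|^{3A}\le M\|g\|_2^2\le2A,\qquad M^{1/(3A)}\sqrt{\Lambda/N}=o(1).
\]
Minkowski's inequality then gives \eqref{eq:range}. So the code lies in $\mathcal C(\Lambda)$.

\emph{Step 4: Unpredictability.} Draw the lists conditionally on being good, and select such a code by any fixed rule. A prescribed prefix of length $N_0$ occurs in the lists with conditional probability at most $2(2AK^4/M)^{N_0}$. This proves (a).

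For (b), fix the jammer's random bits. At most $2^{N_0}M^{N_0}M^{-\epsilon^2N_0}$ prefixes are hit on $\epsilon N_0$ or more pulses. Indeed, we can first choose the positions of the hits and then list the carriers in time order. By (a), these prefixes have total probability at most $(2(\log N)^5M^{-\epsilon^2})^{N_0}=o(1)$. Otherwise the jammer misses at least $(1-\epsilon)N_0\ge(1-2\epsilon)\Lambda N/\log M$ pulses.
\end{IEEEproof}

Part (c) controls the deviation from the nominal response at every real range and Doppler offset, so the construction is not tied to a grid. It also shows that Theorem~\ref{thm:main} needs a condition such as C4. Applying Theorem~\ref{thm:ach} to only $\lceil\sqrt M\rceil$ adjacent carriers, with $\Lambda\le\frac12\log M$, preserves \eqref{eq:psl} and doubles the number of misses. The cost is a loss of range resolution.

\subsection{Number of Admissible Codes}
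\begin{corollary}\label{cor}
Under C1 and C2, uniformly for $\Lambda\ge1$,
\[
\log|\mathcal C(\Lambda)|\le(1+o(1))\,N\min\{\Lambda,\log M\}.
\]
If $\Lambda\ge(\log\log N)^7$ and $\mathcal I$ is as in Theorem~\ref{thm:ach}, then
\[
\log|\mathcal C(\Lambda)\cap\mathcal I^N|=(1+o(1))\,N\min\{\Lambda,\log M\}.
\]
\end{corollary}
\begin{IEEEproof}
Fix $\epsilon$ and let $k=\lfloor(1+\epsilon)\Lambda N/\log M\rfloor$. If $k\ge N$, use the trivial bound $M^N$. Otherwise, Theorem~\ref{thm:main} and averaging provide one choice of random bits for which the jammer misses at most $k$ pulses on at least half of $\mathcal C(\Lambda)$. Each such code is determined by $k$ positions that include the misses, together with the carriers at those positions. Hence
\[
|\mathcal C(\Lambda)|\le2\binom NkM^k\le2\,(3NM/k)^k .
\]
Since $N/k=O(\log M)$, the logarithm is at most $(1+\epsilon+o(1))\Lambda N$. The lower bound follows from Theorem~\ref{thm:ach}(a), applied with $\min\{\Lambda,\log M\}$ in place of $\Lambda$. Finally, let $\epsilon\to0$.
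\end{IEEEproof}

For a dual-function radar that sends its data only through the carrier indices, Corollary~\ref{cor} gives the largest noiseless rate when every transmitted code must be admissible. In particular, a peak-to-mean ratio bounded by a constant $\Lambda$ allows at most $\Lambda+o(1)$ nats per pulse, however large the polynomial number of available carriers.

\section{Summary}
\label{sec:sum}
For narrowband, range-resolving step-frequency codes with polynomially related $M$ and $N$, a peak-to-mean sidelobe ratio $\Lambda$ allows asymptotically at most a fraction $\Lambda/\log M$ of the pulses to escape one universal polynomial-time jammer. For $(\log\log N)^7\le\Lambda\le\log M$, this fraction is attained, also within a bounded number of subbands that fill a fixed fraction of the band. The logarithm in the coherence bounds for random step-frequency radar is thus necessary for any ensemble that keeps a fixed fraction of its pulses unpredictable.

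The results are asymptotic, and we report no numerical experiments. The jammer observes past carriers without error, and its running time is a polynomial of high degree. Theorem~\ref{thm:ach} proves existence and does not give an efficient encoder. For $\Lambda<(\log\log N)^7$, we have proved only the upper bounds.

\end{document}
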